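\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title[A converse to the relative log-concavity of intrinsic volumes]{A sharp approximate converse to the relative log-concavity of intrinsic volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
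The normalized intrinsic volumes of a convex body in $\R^n$ form a probability law that is log-concave with respect to the corresponding law of the Euclidean ball. In this paper we determine how far the converse holds. Every law with this property and with variance at least $\sigma^2\geq4$ lies within total variation distance $C\sqrt{(\log\sigma)/\sigma}$ of the intrinsic volume law of a body in $\R^n$. In the worst case over all laws and dimensions, this rate is optimal up to a universal constant. Optimality comes from a dimension-free lower tail bound for intrinsic volumes in terms of their actual variance, which relative log-concavity does not imply. As a consequence, every geometric law is a limit of shifted intrinsic volume laws, while the reflection of a non-degenerate geometric law never is.
\end{abstract}

\maketitle

\section{Introduction}
This paper studies an inverse problem for intrinsic volumes from a probabilistic point of view. Dividing the intrinsic volumes $V_0(K),\dots,V_n(K)$ of a convex body $K\subset\R^n$ by their sum produces a probability measure $\gamma_K$, and we write $Z_K$ for a random variable with this law. By the Alexandrov--Fenchel inequality, $\gamma_K$ is log-concave with respect to $\gamma_{B^n}$, where $B^n$ is the Euclidean unit ball. Our purpose is to measure how close this property comes to characterizing the laws $\gamma_K$.\\

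\noindent The concentration of $Z_K$ was discovered by Lotz, McCoy, Nourdin, Peccati and Tropp \cite{LMNPT} and sharpened by Lotz and Tropp \cite{LT}. Much can be said about $Z_K$ from the concavity of its law alone. Chevet \cite{Chevet} and McMullen \cite{McMullen} proved that $\gamma_K$ is ultra log-concave, that is, log-concave with respect to a Poisson law. Aravinda, Marsiglietti and Melbourne \cite{AMM} deduced Poisson-type concentration from this fact, and the comparison with the ball appears in Marsiglietti and Melbourne \cite{MM}. Jaramillo and Melbourne \cite{JM} brought relative log-concavity to bear on approximation in total variation. They obtained Poisson approximations to $\gamma_K$, a law of rare events for products of convex bodies, and geometric approximations to other log-concave laws.\\

\noindent Arguments of this kind see an arbitrary body only through a concavity property of $\gamma_K$. This leads to the following question: \emph{given a law which is log-concave with respect to $\gamma_{B^n}$, how close is it, in total variation, to the law of some $Z_K$?}

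The problem of exact realization is classical. If the ball may be replaced by a second body of our choice, then log-concavity is the only constraint on the resulting sequence of mixed volumes, by a theorem of Shephard \cite{Shephard} (see also \cite{HHS}). For the ball itself there are further constraints already in $\R^3$, where describing them is the problem of the Blaschke diagram \cite{SY}. A Hilbert space version is raised by Dospolova, Germanskov and Zaporozhets \cite{DGZ}. In the forward direction, Mourtada \cite{Mourtada} has recently estimated the intrinsic volumes of a given body from both sides, through its local Gaussian widths and covering numbers. We have not found the total variation question in the literature.\\

\noindent The answer is governed by the standard deviation $\sigma$ of the given law. For $\sigma\geq2$, the distance is at most a universal multiple of $\sqrt{(\log\sigma)/\sigma}$, and no better order is valid uniformly in the dimension (Theorem \ref{thm:main}). The upper bound is proved by an explicit construction. For the lower bound we need a property shared by all convex bodies which relative log-concavity does not detect. We show (Theorem \ref{thm:tail}) that every convex body, in every dimension, satisfies
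\begin{align*}
\Pb\big[Z_K\leq \E[Z_K]-4\Var[Z_K]-t\big]\leq e^{-t/13},\qquad t\geq0 .
\end{align*}
No inequality of this form holds for the upper tail.\\

\noindent The paper is organized as follows. Section \ref{sec:results} states the two theorems and applies them to ultra log-concave laws (Corollary \ref{cor:ulc}) and to geometric approximation (Corollaries \ref{cor:reflected} and \ref{cor:lattice}). Section \ref{sec:proofmain} contains the proof of Theorem \ref{thm:main}. Theorem \ref{thm:tail} is proved in Section \ref{sec:prooftail}, by a transport argument that uses none of our other results.

\section{Log-concavity with respect to the ball}\label{sec:results}
A convex body is a nonempty compact convex set. Let $\kappa_n$ denote the volume of $B^n$. The intrinsic volumes of a convex body $K\subset\R^n$ are defined by Steiner's formula
\begin{align*}
\Vol_n(K+tB^n)=\sum_{j=0}^n\kappa_{n-j}V_j(K)t^{n-j},\qquad t\geq0,
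\end{align*}
and we set $V_j(\emptyset)=0$. They are continuous in the Hausdorff metric and satisfy $V_j(tK)=t^jV_j(K)$; see \cite{Schneider}. We write
\begin{align*}
W(K):=\sum_{j=0}^nV_j(K),\qquad \gamma_K[j]=\Pb[Z_K=j]:=\frac{V_j(K)}{W(K)}.
\end{align*}
For the ball we have
\begin{align}\label{eq:ball}
V_j(B^n)=\binom nj\frac{\kappa_n}{\kappa_{n-j}},\qquad
\frac{(j+1)V_{j+1}(B^n)}{V_j(B^n)}=\frac{(n-j)\kappa_{n-j}}{\kappa_{n-j-1}}\sim\sqrt{2\pi(n-j)}
\end{align}
as $n-j\to\infty$.

A non-negative sequence $\{a_j\}$ is log-concave if its support is an interval of integers and $a_j^2\geq a_{j-1}a_{j+1}$ for all $j$. It is ultra log-concave if $\{j!\,a_j\}_{j\geq0}$ is log-concave. We denote by $\mathcal L_n$ the set of probability measures $\nu$ on $\{0,\dots,n\}$ which are log-concave with respect to $\gamma_{B^n}$, meaning that $\nu[j]/V_j(B^n)$ is a log-concave sequence. The Alexandrov--Fenchel inequality gives $\gamma_K\in\mathcal L_n$ for every convex body $K\subset\R^n$. Since $V_j(B^n)$ is ultra log-concave \cite{Chevet,McMullen}, so is every element of $\mathcal L_n$. Throughout, $d_{TV}(\mu,\nu):=\sup_A|\mu[A]-\nu[A]|$.

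\begin{Theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following statements hold for every $\sigma\geq2$.
\begin{enumerate}
\item[(i)] For every $n\geq1$ and every $\nu\in\mathcal L_n$ with variance at least $\sigma^2$, there is an origin-symmetric convex body $K\subset\R^n$ such that
\begin{align*}
d_{TV}(\nu,\gamma_K)\leq C\sqrt{\frac{\log\sigma}{\sigma}}.
\end{align*}
\item[(ii)] There exist $n\geq1$ and $\nu\in\mathcal L_n$ with variance at least $\sigma^2$ such that every convex body $K$, of any dimension, satisfies
\begin{align*}
d_{TV}(\nu,\gamma_K)\geq c\sqrt{\frac{\log\sigma}{\sigma}}.
\end{align*}
\end{enumerate}
\end{Theorem}

Part (ii) rests on the following inequality.

\begin{Theorem}\label{thm:tail}
Every convex body $K$ satisfies
\begin{align}\label{eq:mgf}
13\log\E\big[e^{(\E[Z_K]-Z_K)/13}\big]\leq4\Var[Z_K].
\end{align}
In particular, $\Pb\big[Z_K\leq\E[Z_K]-4\Var[Z_K]-t\big]\leq e^{-t/13}$ for all $t\geq0$.
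\end{Theorem}

\begin{Remark}
The concentration inequalities of \cite{LMNPT,LT,AMM} use a proxy for the variance, computed from $n$ and $\E[Z_K]$. The true variance can be arbitrarily smaller: the box $[0,R]^m\times[0,1/R]^m$ has mean $m$ and variance $2mR/(1+R)^2$. In terms of the true variance $\sigma^2$, log-concavity gives exponential decay of the tails only at a rate of order $1/\sigma$. Theorem \ref{thm:tail} says that beyond a distance of order $\sigma^2$, the lower tail decays at a universal rate. It is similar in spirit to the one-sided, variance-sensitive inequality of Paouris and Valettas \cite{PV} for convex functions of a Gaussian vector, which we do not use. We have not optimized the constants.
\end{Remark}

\begin{Remark}\label{rem:truncation}
Inequality \eqref{eq:mgf} does not follow from membership in $\mathcal L_n$, whatever the constants. For $L>0$, let $G_L$ be a geometric random variable with
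\begin{align*}
\Pb[G_L\geq k]=e^{-k/L},\qquad k=0,1,2,\dots
\end{align*}
For an integer $J\geq1$, define $\nu_{J,L}\in\mathcal L_{2J}$ by
\begin{align*}
\nu_{J,L}[j]\propto r^jV_j(B^{2J})\one_{\{j\leq J\}},
\end{align*}
where $r>0$ is chosen so that $\nu_{J,L}[J-1]/\nu_{J,L}[J]=e^{-1/L}$. The ratio $\nu_{J,L}[J-k]/\nu_{J,L}[J]$ is at most $e^{-k/L}$ by log-concavity, and converges to $e^{-k/L}$ as $J\to\infty$ by \eqref{eq:ball}. Hence, if $\xi_J$ has law $\nu_{J,L}$, then $J-\xi_J$ converges to $G_L$ in total variation, together with its first two moments. The variance of $\xi_J$ thus stays bounded, while $\E[e^{a(\E[\xi_J]-\xi_J)}]\to\infty$ for every $a\geq1/L$ by Fatou's lemma.
\end{Remark}

\subsection{Applications to ultra log-concave distributions}
If the dimension is left free, the ball may be replaced as reference measure by a Poisson law, as in \cite{AMM,JM}.

\begin{Corollary}\label{cor:ulc}
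There is a universal constant $C'$ such that every ultra log-concave probability measure $\nu$ with variance at least $\sigma^2\geq4$ satisfies $d_{TV}(\nu,\gamma_K)\leq C'\sqrt{(\log\sigma)/\sigma}$ for some convex body $K$. The order of this bound is optimal.
\end{Corollary}

\begin{proof}
By enlarging $C'$ we may assume that $\sigma\geq4$. The numbers $j!\,V_j(B^n)/V_1(B^n)^j$ are at most one by ultra log-concavity, and converge to one as $n\to\infty$ by \eqref{eq:ball}. For large $n$, let $\nu_n$ be the probability measure on $\{0,\dots,n\}$ proportional to $\nu[j]\,j!\,V_j(B^n)/V_1(B^n)^j$. Then $\nu_n\in\mathcal L_n$, and by dominated convergence $\nu_n\to\nu$ in total variation, with convergence of the variances. We apply Theorem \ref{thm:main}(i) to $\nu_n$ for large $n$, with $\sigma/2$ in place of $\sigma$. Optimality follows from Theorem \ref{thm:main}(ii), since the elements of $\mathcal L_n$ are ultra log-concave.
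\end{proof}

\subsection{Applications to geometric approximation}
Dilating a body tilts its law exponentially, so Theorem \ref{thm:tail} applies to all the exponential tilts of $\gamma_K$. Both corollaries below use this observation.

\begin{Corollary}[Distance to a reflected geometric law]\label{cor:reflected}
There is a universal constant $L_0$ such that, for every $L\geq L_0$, every convex body $K$ and every $J\in\Z$,
\begin{align*}
d_{TV}(J-Z_K,G_L)\geq\frac1{500}\sqrt{\frac{\log L}{L}}.
\end{align*}
\end{Corollary}

\begin{proof}
Define $X:=J-Z_K$, $\eta:=d_{TV}(X,G_L)$, and
\begin{align*}
s:=\Big\lfloor\tfrac1{40}\sqrt{L\log L}\Big\rfloor,\qquad\zeta:=s/L.
\end{align*}
For large $L$ we have $s\geq26$, $\zeta\leq1/5$ and $\zeta/10\geq\frac1{500}\sqrt{(\log L)/L}$. We assume that $\eta\leq\zeta/10$ and derive a contradiction.

The sequence $\pi_i:=\Pb[is\leq X<(i+1)s]$, $i\in\Z$, is log-concave, because log-concavity is preserved by convolution and by restriction to an arithmetic progression. Comparison with $G_L$ gives
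\begin{align*}
\pi_0\geq1-e^{-\zeta}-\eta\geq0.8\,\zeta,\qquad\pi_{-1}\leq0.1\,\zeta,\qquad\pi_i\leq1.1\,\zeta\quad(i\geq0).
\end{align*}
Thus $\pi_i\leq2\pi_0$ and, by log-concavity, $\pi_{-i}\leq8^{-i}\pi_0$ for all $i\geq0$. It follows that
\begin{align*}
\frac{\pi_0}{e}\leq\E[e^{-X/s}]&\leq\pi_0\Big(2\sum_{i\geq0}e^{-i}+\sum_{i\geq1}(e/8)^i\Big)\leq4\pi_0\leq1,\\
\E[X^2e^{-X/s}]&\leq s^2\pi_0\Big(2\sum_{i\geq0}(i+1)^2e^{-i}+\sum_{i\geq1}i^2(e/8)^i\Big)\leq13s^2\pi_0.
\end{align*}
Let $K':=e^{1/s}K$ and $X':=J-Z_{K'}$, so that $\Pb[X'=x]$ is proportional to $e^{-x/s}\Pb[X=x]$. The estimates above give $\E[(X')^2]\leq36s^2$. By Theorem \ref{thm:tail} applied to $K'$,
\begin{align}\label{eq:upperX}
13\log\E[e^{X'/13}]\leq\E[X']+4\Var[X']\leq150s^2\leq\tfrac3{32}L\log L.
\end{align}
Now let $k:=\lceil\frac14L\log L\rceil$. For large $L$ we have $\Pb[X\geq k]\geq e^{-k/L}-\eta\geq L^{-1/2}$, and so
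\begin{align*}
\E[e^{X'/13}]=\frac{\E[e^{(1/13-1/s)X}]}{\E[e^{-X/s}]}\geq e^{k/26}L^{-1/2}.
\end{align*}
The left side of \eqref{eq:upperX} is therefore at least $\frac18L\log L-\frac{13}2\log L$, which is a contradiction for large $L$.
\end{proof}

\begin{Remark}
The right side of \eqref{eq:mgf} cannot be replaced by $f(\Var[Z_K])$ with $f$ non-decreasing and $f(v)=o(v)$ as $v\to\infty$. Otherwise the preceding proof would apply with $s=\lfloor A\sqrt{L\log L}\rfloor$, for any fixed $A$ and all large $L$. For large $A$, this contradicts Theorem \ref{thm:main}(i) for the laws $\nu_{J,L}$.
\end{Remark}

\begin{Corollary}[Limits of shifted intrinsic volumes]\label{cor:lattice}
Let $\mathcal C$ be the class of limits in distribution of sequences $Z_{K_i}-J_i$, where the $K_i$ are convex bodies of arbitrary dimensions and $J_i\in\Z$.
\begin{enumerate}
\item[(i)] Every $X\in\mathcal C$ satisfies $\E[e^{-aX}]<\infty$ for all $a>0$.
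\item[(ii)] For every $L>0$, we have $G_L\in\mathcal C$ and $-G_L\notin\mathcal C$.
\end{enumerate}
\end{Corollary}

\begin{proof}
We use the following observation. If log-concave sequences on $\Z$ converge pointwise to a nonzero summable sequence, then all but finitely many of them are bounded by a common sequence $Ae^{-b|x|}$ with $b>0$. To see this, choose $x_-<x_0<x_+$ such that the limit at $x_\pm$ is less than half the limit at $x_0$, and use log-concavity outside $[x_-,x_+]$.

Suppose that $Z_{K_i}-J_i\to X$. The law of $X$ is log-concave, and for (i) we may assume that its support is unbounded below. As $x\to-\infty$, the ratio $\Pb[X=x-1]/\Pb[X=x]$ decreases to a limit $e^{-a_0}$ with $a_0\in(0,\infty]$. We must show that $a_0=\infty$. If not, choose $a\in(0,a_0)$ with $a+1/13>a_0$. Then $e^{-ax}\Pb[X=x]$ is summable. By the observation, the variables $Z_{e^{-a}K_i}-J_i$ have bounded second moments and converge to the law proportional to this sequence. Theorem \ref{thm:tail} and Fatou's lemma give $\E[e^{-(a+1/13)X}]<\infty$, contradicting the ratio test. This proves (i), and hence that $-G_L\notin\mathcal C$.

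Finally, apply Lemma \ref{lem:mixture} below with $\theta\equiv1$ and let $u_*\to\infty$. It shows that the law proportional to $r^jV_j(B^{2m})\one_{\{j\geq m\}}$ is a limit of laws $\gamma_K$. Choose $r$ so that the ratio of its masses at $m+1$ and $m$ is $e^{-1/L}$. As in Remark \ref{rem:truncation}, its shift by $-m$ converges to the law of $G_L$ as $m\to\infty$.
\end{proof}

By the observation in this proof, the variances stay bounded along a sequence converging to $G_L$. Taking $L$ large, we see that the analogue of Theorem \ref{thm:tail} for the upper tail is false for every choice of constants.\\

\noindent\textit{Open problem}\\
The elements of $\mathcal C$ are log-concave and satisfy \eqref{eq:mgf}. Is there an explicit description of $\mathcal C$?

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}
We begin by constructing a family of bodies whose intrinsic volumes can be computed in a limit. Fix an integer $m\geq1$. Let $\Gamma_0:=0$, let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of unit rate, and let $\Gamma'$ be an independent Gamma variable with shape $m+1$ and unit scale. Define
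\begin{align*}
\tau_k:=m\Gamma_k/\Gamma',\qquad k\geq0.
\end{align*}

\begin{Lemma}\label{lem:mixture}
Let $n>m$ and $r,u_*>0$. Let $\theta:[0,u_*]\to[0,\infty)$ be continuous and concave, with $\theta(0)>0$ and $u\mapsto\theta(u)/(m+u)$ non-increasing. Define $\Theta:=\theta^m$ on $[0,u_*]$ and $\Theta:=0$ on $(u_*,\infty)$. Then the probability measure on $\{m,\dots,n\}$ proportional to
\begin{align*}
r^jV_j(B^n)\,\E[\Theta(\tau_{j-m})]
\end{align*}
is a limit of laws $\gamma_K$ of origin-symmetric convex bodies $K\subset\R^n$.
\end{Lemma}

The limiting case $\theta\equiv1$, $u_*=\infty$ is modeled on the tangential bodies of a ball, which are classical equality cases of the Alexandrov--Fenchel inequality; see \cite[Section 7.6]{Schneider}.

\begin{proof}
Let $N:=n-m$ and $s_*:=u_*/(m+u_*)$, and define
\begin{align*}
\rho(s):=(1-s)\,\theta\Big(\frac{ms}{1-s}\Big),\qquad0\leq s\leq s_*.
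\end{align*}
This function is concave, being the restriction to a line of the perspective of $\theta$. It is non-increasing, since $\rho(s)=m\theta(u)/(m+u)$ for $u=ms/(1-s)$. Hence
\begin{align*}
A:=\{(x,z)\in\R^m\times\R^N\ ;\ |z|\leq s_*,\ |x|\leq\rho(|z|)\}
\end{align*}
is an origin-symmetric convex body. Write $A_x:=\{z\ ;\ (x,z)\in A\}$, and for $\varepsilon>0$ let $A^\varepsilon:=\{(x/\varepsilon,z)\ ;\ (x,z)\in A\}$.

Hadwiger's formula \cite{Hadwiger} states that $W(K)=\int_{\R^n}e^{-\pi\dist(y,K)^2}dy$. For $t>0$, the substitution $y=(tx/\varepsilon,z)$ gives
\begin{align*}
\varepsilon^mW(tA^\varepsilon)=t^m\int_{\R^m}\int_{\R^N}\exp\Big(-\pi\min_{(x',z')\in A}\Big\{\frac{t^2}{\varepsilon^2}|x-x'|^2+|z-tz'|^2\Big\}\Big)dz\,dx.
\end{align*}
By compactness, as $\varepsilon\downarrow0$ the minimum increases to $\dist(z,tA_x)^2$, which is infinite when $A_x$ is empty. Dominated convergence yields $\varepsilon^mW(tA^\varepsilon)\to t^m\int W(tA_x)dx$. Both sides are polynomials in $t$ of degree at most $n$, so their coefficients converge. That is, $\varepsilon^mV_j(A^\varepsilon)\to0$ for $j<m$, and
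\begin{align}\label{eq:stretch}
\varepsilon^mV_{m+k}(A^\varepsilon)\longrightarrow\int_{\R^m}V_k(A_x)dx,\qquad0\leq k\leq N.
\end{align}
Each nonempty $A_x$ is a ball, whose radius is at least $s\in[0,s_*]$ exactly when $|x|\leq\rho(s)$. For $k\geq1$, the limit in \eqref{eq:stretch} therefore equals
\begin{align*}
\kappa_mV_k(B^N)\int_0^1ks^{k-1}(1-s)^m\,\Theta\Big(\frac{ms}{1-s}\Big)ds
=\kappa_mV_k(B^N)\binom{m+k}{k}^{-1}\E[\Theta(\tau_k)],
\end{align*}
where we used that $\Gamma_k/(\Gamma_k+\Gamma')$ has the Beta$(k,m+1)$ distribution. The last expression is also correct for $k=0$. By \eqref{eq:ball},
\begin{align*}
V_k(B^N)\binom{m+k}{k}^{-1}=\frac{\kappa_N}{\kappa_n}\binom nm^{-1}V_{m+k}(B^n).
\end{align*}
The bodies $K=rA^\varepsilon$, with $\varepsilon\downarrow0$, thus have the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Steps I to III prove part (i), and Step IV proves part (ii). Let $\nu\in\mathcal L_n$ have variance at least $\sigma^2$, let $\ell$ be a mode of $\nu$, and define
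\begin{align*}
L:=1/\nu[\ell],\qquad q_j:=\nu[j]/\nu[\ell],
\end{align*}
so that $\sum_jq_j=L$.\\

\noindent\textbf{Step I}\\
We first bound the tails of $\nu$ and choose a dilation of the ball. Let $S_i:=\sum_{j\geq\ell+i}q_j$. If $i\geq0$ and $q_{\ell+i}>0$, log-concavity gives $S_i/q_{\ell+i}\leq S_0/q_\ell\leq L$, and hence $S_{i+1}\leq(1-1/L)S_i$. The same argument applies to the left of $\ell$. Since $\nu[\{j\neq\ell\}]=1-1/L$, we obtain
\begin{align}\label{eq:tails}
\nu[\{j\ ;\ |j-\ell|\geq i\}]\leq(1-1/L)^i,\qquad i\geq1.
\end{align}
In particular, $\sigma^2\leq\sum_{i\geq1}(2i-1)(1-1/L)^i\leq2L^2$. Bounded values of $\sigma$ are covered by enlarging $C$, and $(\log x)/x$ decreases for $x\geq e$. It is therefore enough to prove a bound of order $\sqrt{(\log L)/L}$ when $L$ exceeds a universal constant.

We choose the dilation by a variant of the matching of consecutive ratios in \cite{JM}. Write $\beta_j:=V_j(B^n)$ and $a_j:=q_j/\beta_j$, both extended by zero outside $\{0,\dots,n\}$. Consider the intervals
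\begin{align*}
[\beta_{\ell-1}/\beta_\ell,\ \beta_\ell/\beta_{\ell+1}]\qquad\text{and}\qquad[a_{\ell+1}/a_\ell,\ a_\ell/a_{\ell-1}],
\end{align*}
whose right endpoints may be infinite. They are nonempty by log-concavity, and they have a common point $r\in(0,\infty)$ because $q_{\ell\pm1}\leq q_\ell$. For $0\leq j\leq n$, define
\begin{align*}
b_j:=r^{j-\ell}\beta_j/\beta_\ell,\qquad w_j:=q_j/b_j.
\end{align*}
Both sequences are log-concave and, by the choice of $r$, both attain their maximum value $1$ at $j=\ell$.

Since $b$ is ultra log-concave with mode $\ell$, we have $b_{j+1}/b_j\leq(\ell+1)/(j+1)$ for $\ell\leq j<n$, and $b_{j-1}/b_j\leq j/\ell$ for $1\leq j\leq\ell$. With $t:=\lceil\sqrt{\ell+1}\rceil$, these ratios are at most $t/(t+1)$ when $|j-\ell|\geq t$. Consequently,
\begin{align*}
L\leq\sum_jb_j\leq(2t-1)+2(t+1)\leq4\sqrt{\ell+1}+5.
\end{align*}
For $L$ larger than a universal constant, the integers
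\begin{align*}
h:=\lceil L\log L\rceil,\qquad m:=\ell-h
\end{align*}
thus satisfy $1\leq h\leq m<n$.\\

\noindent\textbf{Step II}\\
Next we construct the function $\theta$. Let $f_k:=w_{m+k}$ for $0\leq k\leq\min(2h,n-m)$, and $f_k:=0$ for larger $k$. This sequence is log-concave, with maximum $f_h=1$. Let $k_1$ be the largest index with $f_{k_1}>0$. Let $k_0$ be the smallest index with $f_{k_0}>0$ and $f_{k_0+1}\leq e^{1/2}f_{k_0}$. Then $k_0\leq h\leq k_1\leq2h$.

Let $\varphi:[0,k_1]\to[0,\infty)$ be the continuous function which interpolates the values $-\log f_k$ linearly on $[k_0,k_1]$ and has slope $-1/2$ on $[0,k_0]$. It is convex, its slopes are at least $-1/2$, and $\varphi(h)=0$. Hence $\varphi(0)\leq h/2\leq m/2$. The set $\{\varphi\leq m\}$ is then an interval $[0,u_*]$ with $h\leq u_*\leq2h$, on which we define
\begin{align*}
\theta:=1-\varphi/m.
\end{align*}
At each point of differentiability, concavity of $\theta$ gives
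\begin{align*}
\theta(u)-u\theta'(u)\geq\theta(0)\geq\tfrac12\geq m\theta'(u).
\end{align*}
Thus $\theta(u)/(m+u)$ is non-increasing, and $\theta$ satisfies the hypotheses of Lemma \ref{lem:mixture}.

For $k<k_0$ we have $f_k\leq e^{-1/2}f_{k+1}$, and so $0\leq f_k\leq e^{-\varphi(k)}\leq e^{-(k_0-k)/2}$. Together with the elementary inequality $0\leq e^{-x}-(1-x/m)_+^m\leq1/m$, valid for $x\geq0$, this yields
\begin{align}\label{eq:profile}
\sum_{k\geq0}|\Theta(k)-f_k|\leq\frac{2h+1}{m}+\sum_{i\geq1}e^{-i/2}\leq5.
\end{align}

\noindent\textbf{Step III}\\
We now estimate the effect of replacing $k$ by $\tau_k$. For $y\in[0,2h]$, let $N_y$ be the number of indices $k\geq1$ with $\tau_k\leq y$. Given $\Gamma'$, this is a Poisson variable with mean $y\Gamma'/m$. Since $h\leq m$,
\begin{align*}
\E[(N_y-y)^2]=y\,\frac{m+1}{m}+y^2\,\frac{m+2}{m^2}\leq16h.
\end{align*}
As the $\tau_k$ are increasing and $\tau_0=0$,
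\begin{align*}
\sum_{k\geq0}\E\big[|\one_{\{\tau_k\leq y\}}-\one_{\{k\leq y\}}|\big]=\E\big[|N_y-\lfloor y\rfloor|\big]\leq4\sqrt h+1.
\end{align*}
The same bound holds with strict inequalities in the indicators. We have $\Theta=\int_0^1\one_{\{\Theta\geq s\}}ds$, and for $0<s\leq1$ the set $\{\Theta\geq s\}$ is a compact subinterval of $[0,2h]$. Applying the bound to its two endpoints, we obtain
\begin{align}\label{eq:smoothing}
\sum_{k\geq0}\big|\E[\Theta(\tau_k)]-\Theta(k)\big|\leq8\sqrt h+2.
\end{align}
Define $p_j:=b_j\E[\Theta(\tau_{j-m})]$ for $m\leq j\leq n$, and $p_j:=0$ otherwise. By \eqref{eq:tails}, we have $\sum_{|j-\ell|>h}q_j\leq Le^{-h/L}\leq1$. For the remaining $j\leq n$ we have $q_j=b_jf_{j-m}$. Since $b_j\leq1$, relations \eqref{eq:profile} and \eqref{eq:smoothing} give
\begin{align*}
\sum_j|p_j-q_j|\leq8\sqrt h+8.
\end{align*}
If $\tilde\nu$ is the probability measure proportional to $p$, then
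\begin{align*}
d_{TV}(\tilde\nu,\nu)\leq\frac1{2L}\Big(\sum_j|p_j-q_j|+\Big|\sum_jp_j-L\Big|\Big)\leq\frac{8\sqrt h+8}{L}.
\end{align*}
By Lemma \ref{lem:mixture}, $\tilde\nu$ is a limit of laws $\gamma_K$ with $K\subset\R^n$ origin-symmetric. Since $h=\lceil L\log L\rceil$, part (i) follows.\\

\noindent\textbf{Step IV}\\
For part (ii), we now take $L:=\max(2\sigma,L_0)$, with $L_0$ as in Corollary \ref{cor:reflected}. Then
\begin{align*}
\Var[G_L]=e^{-1/L}(1-e^{-1/L})^{-2}>L^2/4\geq\sigma^2.
\end{align*}
By Remark \ref{rem:truncation}, for large $J$ the law $\nu_{J,L}\in\mathcal L_{2J}$ has variance at least $\sigma^2$ and satisfies $d_{TV}(J-\xi_J,G_L)\leq\frac1{1000}\sqrt{(\log L)/L}$. Corollary \ref{cor:reflected} and the triangle inequality give
\begin{align*}
d_{TV}(\nu_{J,L},\gamma_K)\geq\frac1{1000}\sqrt{\frac{\log L}{L}}\geq c\sqrt{\frac{\log\sigma}{\sigma}}
\end{align*}
for every convex body $K$.
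\end{proof}

\section{Proof of Theorem \ref{thm:tail}}\label{sec:prooftail}
We realize $Z_K$ as the rank of a random orthogonal projection. Its variance controls the pairing of this projection with the Jacobian of a vector field, and we apply this to a field built from an optimal transport map.

\begin{proof}
By continuity of the intrinsic volumes, we may assume that $K\subset\R^n$ is a polytope. Let $Q:=\sqrt{2\pi}K$, let $\Pi:\R^n\to Q$ be the nearest point map, and define
\begin{align*}
Y(x):=x-\Pi(x),\qquad U:=\tfrac12|Y|^2.
\end{align*}
The maps $\Pi$ and $Y$ are $1$-Lipschitz, and $U$ is convex with $\nabla U=Y$. Let $\mu$ be the probability measure with density proportional to $e^{-U}$. It has moments of all orders. In this proof, $\E$ denotes integration with respect to $\mu$. We write $Du=(\partial_ju_i)_{i,j}$ for the Jacobian of a vector field $u$. For matrices, $\langle A,B\rangle:=\tr(A^{\top}B)$ and $\|A\|^2:=\langle A,A\rangle$.

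Up to a null set, $\R^n$ is partitioned into the cells $F+N_F$, where $F$ runs over the nonempty faces of $Q$, including $Q$, and $N_F$ is the normal cone at $F$. Inside such a cell, $D\Pi$ is the orthogonal projection onto the linear space parallel to $F$. We define, almost everywhere,
\begin{align*}
P:=D\Pi,\qquad H:=DY=I-P,\qquad Z:=\tr P,
\end{align*}
and note that $PY=0$. If $\dim F=j$, the integral of $e^{-U}$ over $F+N_F$ equals $(2\pi)^{(n-j)/2}\Vol_j(F)$ times the external angle at $F$. Summing over the $j$-dimensional faces gives $(2\pi)^{(n-j)/2}V_j(Q)=(2\pi)^{n/2}V_j(K)$. Hence $Z$ has law $\gamma_K$ under $\mu$. This representation is known; compare \cite{LMNPT} and \cite[Proposition 2.6]{GN}. Let $v:=\Var[Z]$.\\

\noindent\textbf{Step I}\\
We claim that every Lipschitz vector field $u$ satisfies
\begin{align}\label{eq:duality}
\big(\E[\langle P,Du\rangle]\big)^2\leq v\,\E\big[\|Du\|^2+|u|^2\big].
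\end{align}
Define $\delta u:=\langle Y,u\rangle-\tr Du$. Integration by parts gives
\begin{align}\label{eq:ibp}
\E[f\,\delta u]=\E[\langle\nabla f,u\rangle]
\end{align}
whenever $f$ is locally Lipschitz and $f,\nabla f$ have polynomial growth. For Lipschitz fields $u,w$, we also have the Bochner-type identity
\begin{align}\label{eq:bochner}
\E[\delta u\,\delta w]=\E\big[\tr(Du\,Dw)+\langle Hu,w\rangle\big].
\end{align}
Indeed, if $w$ is smooth with bounded first and second derivatives, then $\partial_i(\delta w)=(Hw)_i+\delta(\partial_iw)$, and \eqref{eq:bochner} follows from two applications of \eqref{eq:ibp}. The general case follows by mollifying $w$. This identity is classical, and its use with an arbitrary test field is in the manner of Ball, Barthe and Naor \cite{BBN}.

Let $f:=\langle\Pi,Y\rangle$. Then $\nabla f=PY+H\Pi=H\Pi$ and $Z=f-\delta\Pi$. By \eqref{eq:ibp} and \eqref{eq:bochner},
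\begin{align*}
\E[Z\,\delta u]=\E[\langle H\Pi,u\rangle]-\E\big[\tr(P\,Du)+\langle H\Pi,u\rangle\big]=-\E[\langle P,Du\rangle].
\end{align*}
Moreover, $\E[\delta u]=0$, and \eqref{eq:bochner} gives $\E[(\delta u)^2]\leq\E[\|Du\|^2+|u|^2]$. The Cauchy--Schwarz inequality now yields \eqref{eq:duality}.\\

\noindent\textbf{Step II}\\
The field to which we would like to apply \eqref{eq:duality} is only known to have an integrable Jacobian. To handle it, we decompose $\Pi$. Let $\{\mathcal S_t\}_{t\geq0}$ be the Markov semigroup of the diffusion
\begin{align*}
dX_t=-Y(X_t)dt+\sqrt2\,dB_t,
\end{align*}
where $B$ is a standard Brownian motion. The semigroup is symmetric in $L^2(\mu)$, and its generator acts on smooth compactly supported functions by $\mathcal Af=-\delta(\nabla f)$; see for instance \cite{BGL}. Since $Y$ is the gradient of a convex function, the distance between two solutions driven by the same Brownian motion is non-increasing. Therefore
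\begin{align*}
\phi:=\int_0^\infty e^{-t}\mathcal S_t\Pi\,dt
\end{align*}
is a bounded $1$-Lipschitz map, where $\mathcal S_t$ acts on each coordinate. Define $\psi:=\Pi-\phi$.

For a smooth compactly supported field $u$, we have $\int_0^\infty e^{-t}\mathcal S_t(u-\mathcal Au)dt=u$. By symmetry, $\E[\langle\phi,u-\mathcal Au\rangle]=\E[\langle\Pi,u\rangle]$, which by \eqref{eq:ibp} reads
\begin{align}\label{eq:resolvent}
\E[\langle D\phi,Du\rangle]=\E[\langle\psi,u\rangle].
\end{align}
Since $D\phi$ and $\psi$ are bounded, cutting off and mollifying extends \eqref{eq:resolvent} to every locally Lipschitz $u$ with $\E[|u|+\|Du\|]<\infty$. Taking $u=\psi$ and using $D\phi=P-D\psi$, we get $\E[\langle P,D\psi\rangle]=\E[\|D\psi\|^2+|\psi|^2]$. By \eqref{eq:duality}, we conclude that
\begin{align}\label{eq:psi}
\E\big[\|D\psi\|^2+|\psi|^2\big]\leq v.
\end{align}

\noindent\textbf{Step III}\\
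Let $g$ be a Lipschitz function, bounded away from zero and infinity, with $\E[g]=1$. Write $\Ent(g):=\E[g\log g]$. Let $T$ be the Brenier map from $\mu$ to $g\mu$, that is, the gradient of a convex function pushing $\mu$ forward to $g\mu$. We use the following regularity result \cite[Corollary 5]{CF}: the Brenier map between two everywhere positive, locally H\"older probability densities on $\R^n$ is a $C^1$ diffeomorphism of $\R^n$. Thus $DT$ is symmetric and positive definite. Define
\begin{align*}
M:=DT-I,\qquad\Lambda:=\tr M-\log\det(I+M)\geq0,
\end{align*}
as well as $Y':=Y\circ T$, $H':=H\circ T$ and $Z':=Z\circ T$. Following the argument of Cordero-Erausquin \cite{CE}, we show that
\begin{align}\label{eq:entropy}
\E\big[\Lambda+\tfrac12|Y'-Y|^2\big]\leq\Ent(g).
\end{align}
Note first that $T\in L^2(\mu)$. Take smooth compactly supported cutoffs $0\leq\chi_k\uparrow1$ whose gradients tend to zero uniformly. Then
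\begin{align*}
\E[\chi_k\tr DT]=\E\big[\chi_k\langle Y,T\rangle-\langle\nabla\chi_k,T\rangle\big].
\end{align*}
By monotone convergence, $\E[\tr DT]=\E[\langle Y,T\rangle]<\infty$. Hence $\|DT\|$ is integrable and $\E[\tr M]=\E[\langle Y,T-\mathrm{id}\rangle]$.

Next, $\langle Y(x),z-\Pi(x)\rangle\leq0$ for all $z\in Q$, so
\begin{align*}
U\circ T-U-\langle Y,T-\mathrm{id}\rangle=\tfrac12|Y'-Y|^2+\langle Y,\Pi-\Pi\circ T\rangle\geq\tfrac12|Y'-Y|^2.
\end{align*}
The change of variables formula gives $\log(g\circ T)=U\circ T-U-\log\det DT$. Therefore
\begin{align*}
\Lambda+\tfrac12|Y'-Y|^2\leq\log(g\circ T)+\tr M-\langle Y,T-\mathrm{id}\rangle,
\end{align*}
and taking expectations proves \eqref{eq:entropy}.\\

\noindent\textbf{Step IV}\\
We now combine the preceding steps. Define
\begin{align*}
\mathcal D:=\E[\langle P,H'\rangle],\qquad\Delta:=\E[Z-Z']=\E[Z]-\E[gZ].
\end{align*}
Since $H$ and $H'$ are orthogonal projections,
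\begin{align*}
Z-Z'=\tr H'-\tr H\leq\tr H'-\langle H,H'\rangle=\langle P,H'\rangle,
\end{align*}
and $\|H'-H\|^2=2\langle P,H'\rangle-(Z-Z')$. Thus
\begin{align}\label{eq:projections}
\Delta\leq\mathcal D,\qquad\E[\|H'-H\|^2]=2\mathcal D-\Delta.
\end{align}
These relations are the source of the asymmetry between the two tails.

The field $u:=Y'-Y$ is locally Lipschitz and integrable, and its Jacobian $Du=H'-H+H'M$ is integrable. We may therefore substitute it in \eqref{eq:resolvent}. Using $D\phi=P-D\psi$ and $\langle P,H\rangle=0$, we obtain
\begin{align}\label{eq:key}
\mathcal D=\E[\langle D\psi,H'-H\rangle]+\E[\langle\psi,Y'-Y\rangle]-\E[\langle R,M\rangle],\qquad R:=H'D\phi.
\end{align}
For the first two terms we use
\begin{align*}
\langle D\psi,H'-H\rangle&\leq2\|D\psi\|^2+\tfrac18\|H'-H\|^2,\\
\langle\psi,Y'-Y\rangle&\leq\tfrac1{16}|\psi|^2+4|Y'-Y|^2.
\end{align*}
For the third, observe that for $|a|\leq1/2$,
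\begin{align*}
\sup_{t>-1}\big(at-t+\log(1+t)\big)=-a-\log(1-a)\leq a^2.
\end{align*}
Taking $a=-b/8$, we get $-bt\leq8(t-\log(1+t))+b^2/8$ for $|b|\leq1$ and $t>-1$. The operator norm of $R$ is at most one, because $\phi$ is $1$-Lipschitz. We may thus apply this inequality to the eigenvalues $t$ of $M$ and the diagonal entries $b$ of $R$ in an orthonormal eigenbasis of $M$. Since $R=H'P-H'D\psi$ and $\|H'P\|^2=\langle P,H'\rangle$, this gives
\begin{align*}
-\langle R,M\rangle\leq8\Lambda+\tfrac18\|R\|^2\leq8\Lambda+\tfrac14\langle P,H'\rangle+\tfrac14\|D\psi\|^2.
\end{align*}
We insert the three estimates in \eqref{eq:key}. By \eqref{eq:psi}, \eqref{eq:entropy} and \eqref{eq:projections},
\begin{align*}
\mathcal D\leq\tfrac94v+\tfrac18(2\mathcal D-\Delta)+\tfrac14\mathcal D+8\Ent(g).
\end{align*}
Hence $\frac58\Delta\leq\frac12\mathcal D+\frac18\Delta\leq\frac94v+8\Ent(g)$, and in particular
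\begin{align}\label{eq:final}
\E[Z]-\E[gZ]\leq4v+13\Ent(g).
\end{align}

Finally, take $g$ proportional to $e^{-Z_\varepsilon/13}$, where $Z_\varepsilon$ is a mollification of the bounded function $Z$. As $\varepsilon\to0$, bounded convergence shows that \eqref{eq:final} holds for $g=e^{-Z/13}/\E[e^{-Z/13}]$. For this choice,
\begin{align*}
13\Ent(g)=-\E[gZ]-13\log\E[e^{-Z/13}],
\end{align*}
so \eqref{eq:final} becomes \eqref{eq:mgf}. The tail bound follows from Markov's inequality.
\end{proof}

\end{document}
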